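# When sampling halves the exponent: exact solution of joint chance constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study chance constrained problems built from $S$ independent, identically distributed scenarios. With linear data and a fixed number $n\ge2$ of variables, the classical exact methods need time of order $S^n$. We give a randomized method which finds the exact global optimum of the sampled problem with high probability. For every $\eta>0$, its expected time is $O(S^{n/2+\eta})$ for an individual chance constraint with any distribution, and for a joint one with a fixed number of independent rows at a fixed probability level. For dependent rows, the bound is $O((S/\gamma)^{n/2}S^\eta)$, where $\gamma$ measures how visible a single row is in the joint constraint. A smaller exponent would yield a faster test for concurrent hyperplanes. The main tool is an isolation theorem valid for every distribution, every objective and polynomial constraints of bounded degree. It states that the points which are optimal up to $\tau$ scenarios form few groups in expectation, and that points in one group disagree on at most $\tau^2$ scenarios, up to logarithmic factors.

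**Keywords:** Stochastic programming; Chance constrained programming; Sample approximation; Global optimization; Average-case complexity; Benders decomposition.

**AMS classification:** 90C15, 90C26, 68Q25.

## 1 Introduction

Decisions often have to be made before the data are known. A chance constraint asks that a random system of inequalities hold with probability at least $1-\varepsilon$. This probability is rarely available in closed form, so one usually draws $S$ scenarios and requires a fraction $1-\varepsilon$ of them to be satisfied [16]. The resulting problem is nonconvex, and its cost grows quickly with the sample.

We first recall how the sampled problem is solved. Mixed-integer methods introduce one binary variable per scenario and strengthen the formulation by cuts or screening [15, 21, 23]. Nonlinear programming methods smooth the constraint and search for stationary points [22].

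Adam, Branda, Heitsch and Henrion [1] combined regularization with Benders' cuts to remove the scenario variables. They proved that finitely many cuts suffice, and observed a steep growth of the running time with $S$ on instances with few variables. They singled out the limited number of scenarios as the main weakness of sampling. They also noted that their cuts have a much richer structure for joint constraints than for individual ones. This leads to two questions. How fast must the cost of an exact solution grow with the number of *sampled* scenarios? Is a joint constraint harder than an individual one?

For linear data and fixed $n$, enumeration of the hyperplane arrangement takes time $O(S^n)$ [8]. Faster methods exist when few scenarios may be violated or, in low dimension, when all scenarios are compatible [5, 18]. Under the Exponential Time Hypothesis, the exponent has to grow linearly with $n$ [10]. For the related halfspace discrepancy problem, Matheny and Phillips [17] reach an error of $\delta S$ points in time about $S+\delta^{-n}$. All these bounds treat the scenarios as arbitrary.

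Randomness is known to separate an optimum from its competitors. For independent random coefficients, this is expressed by the isolation lemma [20] and by the gap estimates of [2]. Near-optimal points of a Brownian path were counted in [11]. The closest result to ours is due to Caponnetto and Rakhlin [4]. They showed that the near-minimizers of an empirical risk over a Donsker class have vanishing diameter when the tolerance is $o(\sqrt S)$ observations. An exact algorithm needs a quantitative statement for constrained problems, valid down to a tolerance of a few scenarios.

We obtain the following results:

- We prove such a statement with no smoothness, convexity, uniqueness or growth condition (Theorem 1).
- For linear data and fixed $n\ge2$, we solve the sampled problem exactly, with high probability, in expected time $O((S/\gamma)^{n/2}S^\eta)$ (Theorem 2). The parameter $\gamma$ is defined in Assumption 1. It equals one for every individual chance constraint. For independent rows it depends only on $\varepsilon$.
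- We show that the exponent $n/2$ cannot be lowered without speeding up the detection of concurrent hyperplanes (Theorem 3). In the same conditional sense, two dependent rows can cancel the whole benefit of sampling.
- We prove the same upper bound for the expected number of cuts from [1], taken in their unregularized limit and with globally solved master problems. Here the exponent $n/2$ is unconditionally sharp (Theorem 4).

Section 2 states the main results, Section 3 describes and analyzes the method, and Section 4 lists distributions to which it applies. The longer proofs are in the Appendix.

## 2 Methodology and main results

Let $\xi_1,\dots,\xi_S$ be independent copies of a random vector $\xi$. For $x\in X\subset\mathbb R^n$ put
$$A(x):=\{i:\ g_k(x,\xi_i)\le0,\ k=1,\dots,K\},\qquad N(x):=|A(x)|.$$
With $m=\lceil(1-\varepsilon)S\rceil$, the sampled problem reads
$$\text{minimize } f(x)\quad\text{subject to}\quad N(x)\ge m,\quad x\in X. \tag{1}$$
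To break ties, we write $x\prec y$ if $(f(x),x_1,\dots,x_n)$ is lexicographically smaller than $(f(y),y_1,\dots,y_n)$. The *first* point of a set refers to this order.

### 2.1 Near-optimal points

For $\tau\ge0$ define
$$\mathcal E(\tau):=\{x\in X:\ N(x)\ge m-\tau,\ \text{ and } N(y)<m+\tau\text{ for all } y\in X \text{ with } y\prec x\}.$$
Such a point is feasible after lowering $m$ by $\tau$, and it is not beaten by any point which remains feasible after raising $m$ by $\tau$. The set grows with $\tau$. We denote the symmetric difference of sets by $\oplus$.

**Theorem 1.** *Let $R$ be a positive integer such that, on any $2S$ scenarios, the points of $X$ produce fewer than $2^R$ different sets of satisfied scenarios. Let $\tau\ge R$ be an integer. Let $Z$ be the least number of groups into which $\mathcal E(\tau)$ can be divided so that*
$$|A(x)\oplus A(y)|\le 2^{27}R^5\tau^2$$
*whenever $x$ and $y$ belong to one group. Then $\mathbb EZ\le4R^2+8$.*

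The distribution, $f$, $X$ and $m$ are arbitrary. We take the measurability of $Z$ for granted, as it is automatic for semialgebraic data. If all $g_k(\cdot,\xi)$ are polynomials of degree at most $d$, Warren's bound on sign patterns [24] allows $R=O(n\log(2dKS))$.

The power $\tau^2$ is the one familiar from a random walk, which needs about $\tau^2$ steps to move by $\tau$. The theorem says that no distribution and no objective can spread the near-optimal points much further.

### 2.2 Linear constraints

From now on, except in the proof of Theorem 1, we assume that $n\ge2$, that $f$ is linear, that $X$ is a fixed polytope, and that
$$g_k(x,\xi)=a_k^\top x-b_k,\qquad \xi=(a_k,b_k)_{k=1}^K.$$
Put $B_k(x):=\{\xi: g_k(x,\xi)\le0\}$ and $B(x):=\bigcap_kB_k(x)$. In a joint constraint, a change in one row goes unnoticed when another row is already violated. The following assumption quantifies this effect.

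**Assumption 1.** There are $p_0\in[0,m/(4S)]$ and $\gamma\in(0,1]$ such that
$$\mathbb P\big(B(x)\setminus B(y)\big)\ \ge\ \gamma\,\mathbb P\big(B_k(x)\setminus B_k(y)\big)$$
for all $k$ and all $x,y\in X$ with $\mathbb P(B(x))\ge p_0$.

For $K=1$, every distribution satisfies this with $p_0=0$ and $\gamma=1$. Section 4 gives joint examples.

We count arithmetic operations, comparisons and random draws at unit cost. Constants may depend on $n$, $K$, $X$, $p_0$ and $\eta$. They do not otherwise depend on the distribution, and they do not depend on $m$ or $\gamma$.

**Theorem 2.** *For every $\eta>0$ there is a randomized algorithm with the following properties.*

1. *For every sample, with probability at least $1-1/S$, it returns a global minimum of* (1) *or correctly reports infeasibility.*
2. *Under Assumption 1, its running time averaged over the sample and its own random choices is $O\big((S/\gamma)^{n/2}S^\eta\big)$.*

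*The algorithm knows neither the distribution nor $\gamma$.*

The next result explains the form of this bound.

**Theorem 3.** *Let $h_1,\dots,h_M$ be affine functions on $\mathbb R^n$, where $M>n$, and let $\gamma\in[1/M,1]$. One can construct integers $S=\Theta(\gamma M^2\log M)$ and $m$, and a distribution with $K=2$, such that:*

1. *A scenario can be drawn in constant time, and Assumption 1 holds with $p_0=0$ and this $\gamma$. For $\gamma=1$ the two rows coincide.*
2. *With probability at least $1-1/M$, problem* (1) *is feasible if and only if some $n+1$ of the functions vanish at a common point of $X$.*

An algorithm with expected time $O((S/\gamma)^\alpha)$ would therefore detect $n+1$ concurrent hyperplanes in time $M^{2\alpha}$, up to logarithmic factors. For this purpose, scenarios are generated when they are first read. Detecting concurrent hyperplanes is the dual form of affine degeneracy testing. It needs $\Omega(M^n)$ steps in restricted models [9], and we know of no general algorithm with an exponent below $n$.

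In this conditional sense, the exponent in Theorem 2 is optimal. The choice $\gamma=1/M$ shows that two dependent rows can bring the cost back to about $S^n$. The instances with small $\gamma$ have a low probability level $m/S$.

## 3 Numerical method

We use branch and bound on a tree of simplices. Such trees go back to [6, 7], and subsampling along them is used in [17]. Theorem 1 is what lets us continue to an exact solution while keeping few branches.

### 3.1 Simplex generation

The sample has $L=KS$ rows. The *status* of a row at a point is either satisfied or violated. Let $D(x,y)$ be the number of rows whose status differs at $x$ and $y$. A *ball* of radius $\rho$ is a set $\{y: D(z,y)\le\rho\}$.

All simplices are relatively open and may have any dimension. A row *crosses* a simplex if its status is not constant there. A scenario crosses a simplex if one of its rows does.

Fix an integer $J$ and put
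$$r:=\lceil L^{1/J}\rceil,\qquad u_j:=r^{J-j},\qquad \tau_j:=(J+1)u_j,\qquad\lambda:=\lceil C_0\log S\rceil.$$
Thus $L\le u_0=O(L)$ and $u_J=1$. We call an event *likely* if it fails with probability $O(S^{-\beta})$, where $\beta$ can be made as large as we wish by increasing $C_0$ and the other constants. The symbol $\lesssim$ hides a factor $O(r^c\log^{c'}S)$, where $c$ depends only on $n$, and $c'$ depends on $n$ and $J$.

For $j=1,\dots,J$, form a set $\Lambda_j$ by including every row independently with probability $\min\{1,\lambda/u_j\}$. The root of the tree is an open simplex $\Delta_0\supset X$. To obtain the children of a node $\Delta$ of depth $j-1$, cut its closure by the hyperplanes of the rows in $\Lambda_j$ which cross $\Delta$. Then take the barycentric subdivision and keep the simplices contained in $\Delta$. The children partition $\Delta$, and no row of $\Lambda_j$ crosses them.

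Let $\mathcal F$ consist of all sets of rows crossing some simplex, together with all sets of rows whose status differs at some pair of points. Each such set is determined by the sign vectors of at most $n+1$ points, so $|\mathcal F|$ is polynomial in $S$. By Chernoff's inequality, for every sample it is likely that all $F\in\mathcal F$ and all $j$ satisfy
$$F\cap\Lambda_j=\emptyset\ \Rightarrow\ |F|\le u_j,\qquad\quad |F\cap\Lambda_j|\le2\lambda\max\{1,|F|/u_j\}. \tag{2}$$
A node of depth $j$ is then crossed by at most $u_j$ rows. Nodes of depth $J$ are not crossed at all, because $\Lambda_J$ contains all rows.

We need two auxiliary results, which are proved in the Appendix. The first one transfers Theorem 1 from scenarios to rows.

**Lemma 1.** *Let Assumption 1 hold and let $\tau\ge1$. There is a random variable $Z$ with $\mathbb EZ=O(\log^2S)$ such that, on a likely event, $\mathcal E(\tau)$ is covered by $Z$ balls of radius $O(\gamma^{-1}\tau^2\log^7S)$.*

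The second one is a version of the Clarkson–Shor bound [7] which does not require general position.

**Lemma 2.** *Cut a closed simplex of dimension at most $n$ by the boundaries of $s$ closed halfspaces and take the barycentric subdivision. It has $O((s+1)^n)$ simplices. Only $O((h+1)^n(s+1)^{n/2})$ of them lie outside at most $h$ of the halfspaces.*

For $0\le i\le j\le J$ put
$$\sigma_{ij}:=\min\{u_i,\,(u_i/u_j)^2\},$$
and note that $\sigma_{ij}\ge u_i/u_j\ge1$.

**Lemma 3.** *Let Assumption 1 hold and let $1\le j\le J$. There is a random variable $Z_j$ with $\mathbb EZ_j=O(\log^2S)$ such that, on a likely event, for every $i\le j$ the number of nodes of depth $i$ meeting $\mathcal E(2\tau_{j-1})$ is*
$$\lesssim Z_j\Big(\frac{S}{\gamma\,\sigma_{ij}}\Big)^{n/2}.$$

*Proof.* Assume (2) and consider one ball with center $z$ and radius $\rho$. A node of depth $l-1$ is cut by at most $2r\lambda$ rows, so it has $O((r\lambda)^n)$ children by Lemma 2.

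Suppose that $u_l\ge\rho$. Assign to each cutting row $\ell\le0$ the halfspace $\{\ell\le0\}$ if $\ell(z)\le0$, and $\{\ell\ge0\}$ otherwise. By (2), a point of the ball lies outside at most $2\lambda$ of these halfspaces. By Lemma 2, only $O(\lambda^n(r\lambda)^{n/2})$ children meet the ball.

Let $v$ be the number of indices $l\in\{1,\dots,i\}$ with $u_l<\rho$. Then $r^v\le\max\{1,r\rho/u_i\}$. Multiplying over the depths, the number of nodes of depth $i$ meeting the ball is
$$\lesssim (r^{i}r^{v})^{n/2}\lesssim\Big(\frac S{u_i}\max\Big\{1,\frac\rho{u_i}\Big\}\Big)^{n/2}.$$
By Lemma 1, the set $\mathcal E(2\tau_{j-1})$ is covered by $Z_j$ balls with $\rho\lesssim u_j^2/\gamma$. It remains to observe that $u_i^{-1}\max\{1,u_j^2/u_i\}=1/\sigma_{ij}$. □

### 3.2 Counting satisfied scenarios

Let $N(\Delta)$ be the number of scenarios satisfied on all of $\Delta$. Consider a node $\Delta$ of depth $j$ with ancestors $\Delta_0,\dots,\Delta_j=\Delta$. Then
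$$N(\Delta)=N(\Delta_0)+\sum_{i<j}e_i,$$
where $e_i$ counts the scenarios satisfied on all of $\Delta_{i+1}$ but not on all of $\Delta_i$. These scenarios cross $\Delta_i$, so $e_i\le u_i$.

Give each scenario an independent uniform label in $[0,1]$, and put $q_{ij}:=\min\{1,\lambda u_i/u_j^2\}$. Estimate $e_i$ by counting only the scenarios with label at most $q_{ij}$ and dividing by $q_{ij}$. Denote the resulting estimate of $N(\Delta)$ by $\hat N(\Delta)$.

If $q_{ij}=1$, the estimate of $e_i$ is exact. Otherwise its summands are at most $u_j/\lambda$ and its variance is at most $u_j^2/\lambda$. By Bernstein's inequality, its error exceeds $u_j$ with probability at most $2e^{-3\lambda/8}$. The full tree has $O(L^{nJ})$ nodes and is independent of the labels. Hence it is likely that every node $\Delta$ of every depth $j$ satisfies
$$|\hat N(\Delta)-N(\Delta)|\le Ju_j,\qquad |\hat N(\Delta)-N(x)|\le\tau_j\quad\text{for all }x\in\Delta. \tag{3}$$
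At depth $J$, all $q_{iJ}$ equal one, and $\hat N(\Delta)=N(\Delta)=N(x)$ for $x\in\Delta$.

To generate and evaluate the children of a collection of nodes of depth $j-1$, we traverse these nodes and their ancestors from the root. At a node of depth $i$ we keep two lists:

- the crossing scenarios with label at most $q_{ij}$;
- the crossing rows from $\Lambda_j$.

Both lists are obtained by filtering those of the parent. By Chernoff's inequality and (2), it is likely that all lists have length at most $2\lambda\sigma_{ij}$. Building the children of a node takes time polynomial in $r\lambda$. Thus, apart from $O(L)$ operations at the root,
$$\text{a visited node of depth } i \text{ costs}\ \lesssim\sigma_{ij}. \tag{4}$$

### 3.3 Algorithm summary and complexity analysis

For a node meeting $X$, let $x(\Delta)$ be the first point of $X\cap\operatorname{cl}\Delta$. The constraints are closed, so $N(x(\Delta))\ge N(\Delta)$. Computing $x(\Delta)$ takes constant time, and so does the test in line 6 below.

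---

**Algorithm 3.1** for solving problem (1)

**Input:** scenarios $\xi_1,\dots,\xi_S$, level $m$, depth $J$

1. Draw $\Lambda_1,\dots,\Lambda_J$ and the labels. Set $\mathcal A\leftarrow\{\Delta_0\}$ and $z\leftarrow\infty$, a symbol which follows all points.
2. **for** $j=1,\dots,J$ **do**
3. &emsp;Let $\mathcal C$ consist of those children of members of $\mathcal A$ which meet $X$. Compute $\hat N(\Delta)$ and $x(\Delta)$ for $\Delta\in\mathcal C$.
4. &emsp;**if** $j=J$, **return** the first $x(\Delta)$ with $\Delta\in\mathcal C$ and $\hat N(\Delta)\ge m$, or "infeasible" if there is none.
5. &emsp;Replace $z$ by the first among $z$ and the points $x(\Delta)$ with $\Delta\in\mathcal C$ and $\hat N(\Delta)\ge m+\tau_j$.
6. &emsp;Let $\mathcal A$ consist of those $\Delta\in\mathcal C$ which satisfy $\hat N(\Delta)\ge m-\tau_j$ and contain some $y\in X$ with $y\preceq z$.
7. **end for**

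---

*Proof of Theorem 2.* Assume (2), (3) and (4), which are likely for every sample. Every finite value of $z$, and every returned point, is then feasible. By (3) and induction on $j$, the following property holds:

$(\ast)$ If $y$ is feasible and $y\preceq z$, then the nodes containing $y$ have been kept at all stages so far.

Suppose that (1) is feasible, and let $\bar x$ be its first feasible point. By $(\ast)$, the node $\Delta$ of depth $J$ containing $\bar x$ belongs to $\mathcal C$. It satisfies $\hat N(\Delta)=N(\bar x)\ge m$ and $x(\Delta)\preceq\bar x$, so the algorithm returns $\bar x$. If (1) is infeasible, no point is returned. This proves the first statement.

Next, we claim that every node kept at stage $j$ meets $\mathcal E(2\tau_j)$. Let $y$ be the point from line 6. By (3), $N(y)\ge m-2\tau_j$. Suppose that some $y'\in X$ with $y'\prec y$ has $N(y')\ge m+2\tau_j$. By $(\ast)$, its node belongs to $\mathcal C$, and by (3) this node is used in line 5. Hence $z\preceq y'\prec y$, a contradiction.

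Consequently, all nodes visited at a stage $j\ge2$ meet $\mathcal E(2\tau_{j-1})$. By Lemma 3 and (4), this stage costs
$$\lesssim S+\sum_{i<j}Z_j\Big(\frac S{\gamma\sigma_{ij}}\Big)^{n/2}\sigma_{ij}\ \lesssim\ (1+Z_j)\Big(\frac S\gamma\Big)^{n/2},$$
because $n\ge2$ and $\sigma_{ij}\ge1$. The first stage visits only the root and costs $\lesssim S$.

Take expectations and choose $J$ so large that the hidden factors are $O(S^\eta)$. Outside the likely events, the time is bounded by a polynomial in $S$ whose degree depends only on $n$ and $J$. For large $\beta$, these cases contribute $O(1)$. □

### 3.4 Number of Benders' cuts

As the regularization parameter tends to infinity, the cut of [1, (17)] generated at $\hat x$ becomes
$$N(\hat x)+\big|\{i\notin A(\hat x):\ g_{k_i}(x,\xi_i)\le0\}\big|\ \ge\ m, \tag{5}$$
where $k_i$ is a most violated row of scenario $i$ at $\hat x$. The left side is at least $N(x)$, with equality at $\hat x$.

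Consider the scheme which repeatedly takes the first point of $X$ satisfying all previous cuts. It stops if this point is feasible or does not exist. Otherwise it adds (5).

**Theorem 4.** *Under Assumption 1, for every $\eta>0$, the scheme generates $O((S/\gamma)^{n/2}S^\eta)$ cuts in expectation. There are instances with $K=1$ on which it generates $\Omega((S/\log S)^{n/2})$ cuts with probability at least $1-1/S$.*

*Proof.* Let $x^b$ be an infeasible iterate and put $\delta_b:=m-N(x^b)\ge1$. No feasible point precedes $x^b$, so $x^b\in\mathcal E(\delta_b)$.

For $a<b$, the cut generated at $x^a$ holds at $x^b$. It therefore counts at least $\delta_b$ scenarios which are violated at $x^b$. Each of them has a row whose status differs at the two points. Hence $D(x^a,x^b)\ge\delta_b$. In particular, there are always at most $O(S^n)$ iterates.

We now use the tree of Section 3.1 for counting only. For $j<J$, the iterates with $u_j<\delta_b\le u_{j-1}$ lie in distinct nodes of depth $j$. The iterates with $\delta_b\le u_{J-1}$ lie in distinct nodes of depth $j=J$. In both cases, these nodes meet $\mathcal E(2\tau_{j-1})$. Lemma 3 with $i=j$ gives the upper bound.

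For the lower bound, let $X=[0,1]^n$ and let $(a_1,b_1)$ be standard Gaussian. Then $\mathbb P(B(x))=1/2$. Moreover, $\mathbb P(B(y)\setminus B(x))$ is the angle between $(x,-1)$ and $(y,-1)$ divided by $2\pi$, so it is at least $c\|x-y\|$.

By the Vapnik–Chervonenkis inequality [3], with probability at least $1-1/S$ all numbers $|A(x)\cup A(y)|$ are within $C\sqrt{S\log S}$ of their means. Take $m=\lceil S/2+2C\sqrt{S\log S}\rceil$. The problem is then infeasible, so the cuts must remove all of $X$. Cut (5) reads $|A(\hat x)\cup A(x)|\ge m$, and it removes only points within distance $O(\sqrt{\log S/S})$ of $\hat x$. Comparing volumes finishes the proof. □

## 4 Applications

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *$K=1$ and the distribution is arbitrary. Here $p_0=0$ and $\gamma=1$.*
2. *The rows $(a_k,b_k)$ are independent, with arbitrary distributions. Here $p_0=\gamma=(1-\varepsilon)/4$.*
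3. *The matrix $(a_1,\dots,a_K)$ is bounded, and $b$ is a nondegenerate Gaussian vector independent of it. Here $p_0=0$, and $\gamma>0$ does not depend on $S$.*

*Proof.* The first case is trivial. For the others, note that $B(x)\setminus B(y)$ contains
$$\big(B_k(x)\setminus B_k(y)\big)\cap\bigcap_{l\ne k}B_l(x).$$
In the second case, the two events are independent, and the latter has probability at least $\mathbb P(B(x))\ge p_0$.

In the third case, let $|a_l^\top x|\le c$ for all $l$ and all $x\in X$. On $B_k(x)\setminus B_k(y)$ we have $|b_k|\le c$. Condition on the matrix and on $b_k$. The probability that $b_l\ge c$ for all $l\ne k$ is a positive continuous function of $b_k$. We take its minimum on $[-c,c]$ as $\gamma$. □

For fixed $\varepsilon$, all three classes are thus solved in expected time $O(S^{n/2+\eta})$. The first class contains portfolio problems with a value-at-risk constraint, including those with discrete or heavy-tailed returns.

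The gas network design problem [1, (22)] becomes linear when its rows are written as $p_k^{max}\ge\sqrt{\nu_k}$. With bounded pressures, Theorem 1 and the first part of Theorem 2 apply to every load distribution. The time bound requires Assumption 1, which we have not verified for that model.

## Conclusions

Independent sampling confines the near-optimal points of a chance constrained problem with polynomial constraints to a few small groups, whatever the distribution and the objective are. For linear problems in fixed dimension, this halves the exponent of exact solution, as long as the rows do not hide one another. The parameter $\gamma$ describes the loss when they do, and the resulting bound is optimal unless concurrent hyperplanes can be detected faster. The constants are large and the method has not been implemented, so we make no claim about its speed on moderate samples.

## A New decomposition of a set family

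The next lemma divides an arbitrary set family into few classes. Within each class, a member can be told from all distant members by looking at one small set. It is a robust form of recursive teaching [25], and the counting argument follows the idea of Littlestone's mistake trees [14].

**Lemma 4.** *Let $\mathcal T$ be a family of fewer than $2^R$ subsets of a finite set, and let $\rho$ be a positive integer. Then $\mathcal T$ can be divided into at most $R$ classes with the following property. Every $P\in\mathcal T$ has a set $W_P$ with $|W_P|\le R\rho$ such that*
$$|W_P\cap(P\oplus P')|\ge\frac\rho{2R} \tag{6}$$
*for every $P'$ in the class of $P$ with $|P\oplus P'|\ge\rho$.*

*Proof.* Put $\mathcal T_0=\mathcal T$. Let $\mathcal T_{j+1}$ consist of those $P\in\mathcal T_j$ which have no such set when $P'$ ranges over $\mathcal T_j$. The differences $\mathcal T_j\setminus\mathcal T_{j+1}$ are suitable classes, so it suffices to show that $\mathcal T_R$ is empty.

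Let $\theta$ be the largest integer strictly below $\rho/(2R)$. We prove the following claim for $j=0,\dots,R$:

> If $P\in\mathcal T_j$ and $|W|\le(R-j)\rho$, then at least $2^j$ members of $\mathcal T$ differ from $P$ in at most $j\theta$ elements of $W$.

For $j=0$, take $P$ itself. Now let $P\in\mathcal T_{j+1}$ and $|W|\le(R-j-1)\rho$. By the definition of $\mathcal T_{j+1}$, there is $P'\in\mathcal T_j$ with $|P\oplus P'|\ge\rho$ and $|W\cap(P\oplus P')|\le\theta$. Choose $I\subset P\oplus P'$ with $|I|=\rho$.

Apply the claim for $j$ to $P$ and to $P'$, both with the set $W\cup I$. The two resulting families are disjoint, since a common member would give $\rho=|I|\le2j\theta<\rho$. All their members differ from $P$ in at most $(j+1)\theta$ elements of $W$. This proves the claim.

A member of $\mathcal T_R$ would now give $|\mathcal T|\ge2^R$, which is impossible. □

We also need the standard ball-growing decomposition, see [13].

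**Lemma 5.** *Let $\rho>0$. A metric space with fewer than $2^R$ points can be divided into at most $R$ classes, each consisting of clusters of diameter at most $2R\rho$ whose mutual distances exceed $\rho$.*

*Proof.* Choose a remaining point, and let $U_j$ be the set of remaining points within distance $j\rho$ of it. Some $j<R$ satisfies $|U_{j+1}|\le2|U_j|$. Make $U_j$ a cluster, postpone $U_{j+1}\setminus U_j$, and remove both sets. Continue until no point remains.

These clusters form one class, and at most half of the points have been postponed. Repeating the procedure on the postponed points exhausts them within $R$ rounds. □

## B Proofs

*Proof of Theorem 1.* We show that a near-optimal point can be turned into the optimum of its class by exchanging a few scenarios, and that this exchange hardly changes the distribution of the sample. We use the Hoeffding and Chernoff bounds for sampling without replacement [12].

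**Step 1: A finite problem.** Draw $2S$ scenarios, index them by $\Omega$, and condition on them. The actual sample may be taken as a uniformly random subset $H\subset\Omega$ of size $S$. The *pattern* of $x$ is the set of scenarios in $\Omega$ satisfied at $x$. There are fewer than $2^R$ patterns.

For each pattern, consider the set of points of $X$ which are equal to, or preceded by, a point with this pattern. These sets are nested. Order the patterns so that larger sets come first, breaking ties arbitrarily. If $P'<P$, then every point with pattern $P$ is preceded by a point with pattern $P'$. Hence the pattern $P$ of any $x\in\mathcal E(\tau)$ satisfies
$$|P\cap H|\ge m-\tau,\qquad |P'\cap H|<m+\tau\quad\text{for all }P'<P. \tag{7}$$
We call a pattern satisfying (7) *promising*.

**Step 2: Classes and clusters.** Put
$$s:=256R^2\tau,\qquad\rho:=(32s)^2,\qquad w:=R\rho,$$
so that $2w=2^{27}R^5\tau^2$. The patterns with $|P|<w$ form one group of diameter at most $2w$, and so do those with $|\Omega\setminus P|<w$.

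Apply Lemma 4 to the other patterns, and then Lemma 5 to each resulting class. We obtain at most $R^2$ classes, divided into clusters of diameter at most $2w$. Inequality (6) holds whenever $P$ and $P'$ lie in different clusters of one class. We call such a $P'$ a *rival* of $P$.

Choose $W^+\subset P$ and $W^-\subset\Omega\setminus P$, each of size $w$, whose union contains $W_P$. For each rival $P'$, one of the sets $W^+\setminus P'$ and $W^-\cap P'$ has at least $\rho/(4R)$ elements. Call it $F(P')$. Nothing in this step depends on $H$.

Define two events:

- $G_P$: the pattern $P$ is promising, and it is the first in its cluster with $|P\cap H|\ge m-\tau$.
- $V_P$: the pattern $P$ is the first in its class with $|P\cap H|\ge m-\tau+s$.

If a cluster contains a promising pattern, then its first pattern with $|P\cap H|\ge m-\tau$ is promising as well. Therefore $Z\le2+\sum_P\mathbf 1_{G_P}$. Within one class, the events $V_P$ are disjoint. The theorem thus follows by summation once we prove
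$$\mathbb P(G_P)\le4\,\mathbb P(V_P)+6\cdot2^{-R}. \tag{8}$$

**Step 3: Typical samples.** Fix $P$. Call $H$ *typical* if the following conditions hold:

- both $|H\cap W^+|$ and $|H\cap W^-|$ are within $\sqrt{wR}=32Rs$ of $w/2$;
- for every rival $P'$, at least a quarter of $F(P')$ lies in $H$ and at least a quarter lies outside $H$.

The first condition fails with probability at most $4e^{-2R}$. For one rival, the second fails with probability at most $2e^{-\rho/(32R)}\le2e^{-2R}$. Since $e^2>4$, the sample is atypical with probability at most $6\cdot2^{-R}$.

**Step 4: The exchange.** Let $H$ be typical and let $G_P$ hold. Choose independent uniform $s$-element subsets $I^+\subset W^+\setminus H$ and $I^-\subset W^-\cap H$. Put $H':=(H\cup I^+)\setminus I^-$. Every pattern $P'$ satisfies
$$|P'\cap H'|=|P'\cap H|+s-|I^+\setminus P'|-|I^-\cap P'|. \tag{9}$$
Thus the count of $P$ increases by exactly $s$, and no count increases by more.

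For a rival, one of the two subtracted terms in (9) is hypergeometric with mean at least
$$\frac sw\cdot\frac\rho{16R}=\frac s{16R^2}=16\tau.$$
It is smaller than $2\tau$ with probability at most $e^{-2\tau}\le e^{-2R}$. So with probability at least $1/2$, the count of every rival increases by at most $s-2\tau$.

In that case, the rivals preceding $P$ have new counts below $m-\tau+s$, by (7). The patterns preceding $P$ in its own cluster had counts below $m-\tau$, so their new counts are below $m-\tau+s$ as well. The pattern $P$ reaches this level, and hence $H'\in V_P$. We have shown that
$$\mathbb P(H\in G_P,\ H\text{ typical})\le2\,\mathbb P(H\in G_P,\ H\text{ typical},\ H'\in V_P). \tag{10}$$

**Step 5: The distribution after the exchange.** Fix $H'$. All sets $H$ which can lead to it have the same values $a=|H\cap W^+|$ and $b=|H\cap W^-|$. There are at most $\binom{a+s}s\binom{w-b+s}s$ such sets. Each leads to $H'$ with probability $\binom{w-a}s^{-1}\binom bs^{-1}$.

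The sum of the transition probabilities from typical sets is therefore at most
$$\Big(\frac{w/2+33Rs}{w/2-33Rs}\Big)^{2s}\le\Big(1+\frac1{7s}\Big)^{2s}<2,$$
where we used $w/2=512Rs^2$. All $S$-element subsets of $\Omega$ are equally probable, so the right side of (10) is at most $4\,\mathbb P(V_P)$. Together with Step 3, this gives (8). □

*Proof of Lemma 1.* The sets $B(x)$, $B(x)\setminus B(y)$ and $B_k(x)\setminus B_k(y)$ form a class whose VC dimension is bounded in terms of $n$ and $K$. Let $\nu(B)$ be the number of sampled scenarios in $B$. By the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1], it is likely that all sets of this class satisfy
$$\nu(B)\le2S\,\mathbb P(B)+C\log S,\qquad S\,\mathbb P(B)\le2\nu(B)+C\log S. \tag{11}$$

We may assume that $S$ is large. If $p_0>0$ and $\tau>p_0S$, the radius can be taken larger than $L$, and one ball suffices. Otherwise, every $x\in\mathcal E(\tau)$ satisfies $\mathbb P(B(x))\ge p_0$. This is trivial for $p_0=0$, and for $p_0>0$ it follows from $N(x)\ge3p_0S$ and (11).

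For $x,y\in\mathcal E(\tau)$, apply the first inequality in (11), then Assumption 1 to $(x,y)$ and $(y,x)$, and then the second inequality in (11). This gives
$$D(x,y)\le\frac{C'}\gamma\big(|A(x)\oplus A(y)|+\log S\big).$$
Since $2KS$ affine functions have $O(S^n)$ sign vectors, we may take $R=O(\log S)$. Theorem 1 with tolerance $\lceil\tau\rceil R$ finishes the proof. □

*Proof of Theorem 3.* Choose an index $j$ and a sign $\omega$ uniformly at random. The first row is $\omega h_j(x)\le0$. With probability $\gamma$ the second row is a copy of the first, and otherwise it is $-\omega h_j(x)\le0$. Both rows have the same distribution. Restricting to the event that the second row is a copy proves Assumption 1.

If exactly $v$ of the functions vanish at $x$, then $\mathbb P(B(x))$ equals
$$\pi(v):=\frac\gamma2+\Big(1-\frac\gamma2\Big)\frac vM.$$
Put $S=\lceil C\gamma M^2\log M\rceil$ and $m=\lceil S\pi(n+\tfrac12)\rceil$. Both $S\pi(n)$ and $S\pi(n+1)$ are at distance at least $S/(4M)$ from $S\pi(n+\frac12)$. Moreover, $\pi(n+1)\le(n+2)\gamma$, because $\gamma\ge1/M$.

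By Bernstein's inequality and monotonicity of the binomial distribution, for fixed $x$ the equivalence
$$N(x)\ge m\iff v\ge n+1$$
fails with probability at most $\exp(-cS/(\gamma M^2))\le M^{-cC}$. Both sides depend on $x$ only through the signs of $h_1(x),\dots,h_M(x)$. There are $O(M^n)$ sign vectors, so a union bound finishes the proof when $C$ is large. □

## C Counting simplices

*Proof of Lemma 2.* We work in the affine hull of the given simplex. A simplex of the subdivision corresponds to a chain of faces of the arrangement, and it lies in the relative interior $F$ of the largest one. Let $Y$ be the set of halfspaces which $F$ misses.

Let $Q_Y$ be the polytope obtained from the given simplex by imposing the inequalities outside $Y$ and the reversed weak inequalities in $Y$. Our chain is a chain of faces of $Q_Y$.

Relax the $s$ original inequalities and the facets of the simplex by small generic amounts. Then $Q_Y$ becomes a cell $Q'_Y$ of a simple arrangement. This cell has nonempty interior, as it contains a neighborhood of a fixed point of $F$. For small perturbations, an optimal basis of a linear program over $Q_Y'$ is also optimal over $Q_Y$. Hence the normal fan of $Q_Y'$ refines that of $Q_Y$.

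Every chain of cones of the coarser fan contains a chain of cones of the finer fan with the same dimensions, and the finer chain determines the coarser one. Thus $Q_Y$ has at most as many chains of faces as $Q'_Y$. Since $Q_Y'$ is simple, their number is at most a constant times its number of vertices.

Each vertex belongs to at most $2^n$ cells. It therefore suffices to count the vertices of the perturbed arrangement in the relaxed simplex. There are $O((s+1)^n)$ of them, which proves the first statement.

For the second statement, only the vertices outside at most $h$ halfspaces matter. Keep each halfspace independently with probability $q=1/(h+1)$, and intersect the kept halfspaces with the relaxed simplex. A vertex under consideration is a vertex of this polytope if its at most $n$ defining halfspaces are kept and the violated ones are not. This has probability at least $q^n/e$. By the upper bound theorem [19], the polytope has $O((s+1)^{\lfloor n/2\rfloor})$ vertices. Taking expectations gives the claim. □
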